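# ON DIMENSION-FREE STARTING BALLS FOR THE KARUSH-KUHN-TUCKER EQUATIONS: THE THRESHOLD $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito proved that an inverse-free Newton method for the Karush-Kuhn-Tucker equations converges superlinearly from an $\ell_1$-ball, whose radius is $O(1/n)$ for well-scaled problems in $n$ variables. We determine how far this ball can be enlarged on the $\ell_p$ scale. Under his Lipschitz condition, the same method converges R-quadratically from an $\ell_4$-ball. Its radius depends only on the Lipschitz constants, the number of nonlinear constraints and the spectral norm of the inverse Jacobian. For $p>4$, no method based on derivative evaluations has a dimension-free guarantee. Consider strongly convex problems which satisfy that Lipschitz condition and have condition number at most 4. The least number of evaluations with which a randomized method can halve a small fixed bound on the $\ell_p$-error is
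$$\frac{\ln\ln n}{\ln\frac{p-2}{p-4}}+O(\ln\ln\ln n)$$
for $4<p<\infty$, and is of order $\ln n$ for $p=\infty$. A projected form of Saito's method attains these counts. Without the projection, his method can converge to a non-optimal point from $\ell_p$-distance $4n^{1/p-1/4}$.

*Mathematics Subject Classification.* Primary 65K05; Secondary 90C30, 90C60.

*Key words and phrases.* K-K-T point, generalized Newton method, radius of convergence, oracle complexity, lower bound.

## 1 Introduction

We study the local solution of the problem
$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad x\ge 0,\quad x\in\mathbf R^n, \tag{1}$$
with $g:\mathbf R^n\to\mathbf R^m$, through its Karush-Kuhn-Tucker (K-K-T) equations. Following Noda and Ishii [11], Saito [12] applied to these equations a Newton method in which Schulz iterations replace the inversion of the Jacobian matrix. He proved superlinear convergence from a small $\ell_1$-ball. Classical theory gives a Euclidean ball for the exact Newton method [14]. If every coordinate of the starting point carries an error, both results require these errors to be very small when $n$ is large.

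Saito measures the Lipschitz continuity of Hessians by the sum of the absolute values of their entries. This condition is stronger than the Euclidean one, but its constant is independent of $n$ for many objectives, such as a quadratic plus a separable function with bounded third derivatives. We ask which starting balls it permits.

Theorem 1 shows that his algorithm converges from an $\ell_4$-ball. The radius is independent of $n$ when the Lipschitz constants, the number of nonlinear constraints and the spectral norm of the inverse Jacobian are bounded. Theorem 2 treats $\ell_p$-balls with $p>4$ by adding a projection, at the price of an initial phase whose length grows with $n$.

Our main result, Theorem 3, shows that this phase is unavoidable, even for well-conditioned strongly convex problems. The lower bound covers randomized methods which use derivatives of all orders at polynomially many points per round. For finite $p$ it matches Theorem 2, including the leading constant. Theorem 4 shows that the projection cannot be omitted.

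The closest lower bounds are those of Arjevani, Shamir and Shiff [2] and Kornowski and Shamir [8] for strongly convex functions; see [6] for randomized methods in the convex case. They use Euclidean distances and Lipschitz constants. For a bounded condition number, the bound of [2] reduces to the order $\ln\ln(1/\varepsilon)$, which goes back to [10]. To our knowledge, the threshold $p=4$ and the dimension-dependent term in Theorem 3 are new.

Several of our tools are borrowed. Estimating the complementarity remainder by an $\ell_4$-norm is familiar from interior point methods (*e.g.* [9]), and Newton steps restricted to a box are used in [4]. The role of the norm in mesh-independent convergence is studied in [1] and [13]. Hiding random directions along a chain of bounded functions is a standard way to prove lower bounds [3], [5], [10]. What we add is a chain of shrinking blocks, in which the Hessian concentrates the second-order remainder of one block onto the next.

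## 2 Preliminaries and Notations

Put $l=2n+m$, $w=(x,y,z)\in\mathbf R^l$ and $e=(1,\dots,1)^T$. Let $X$ and $Z$ be the diagonal matrices formed from $x$ and $z$. The K-K-T equations are $r(w)=0$, where
$$r(w)=\begin{pmatrix}\nabla f(x)+\nabla g(x)^Ty-z\\ g(x)\\ XZe\end{pmatrix},\qquad
\nabla r(w)=\begin{pmatrix}\nabla_x^2(f+y^Tg)&\nabla g^T&-I\\ \nabla g&O&O\\ Z&O&X\end{pmatrix}.$$
We write $\|\cdot\|_p$ for the $\ell_p$-norm of a vector. For a matrix, $\|A\|_2$ is the spectral norm and $\|A\|_{\rm e}=\sum_{i,j}|a_{ij}|$ is the norm used in [12]. Let $m_0$ be the number of components of $g$ which are not affine.

**Assumption.** Let $w^*$ be a zero of $r$, let $J^*=\nabla r(w^*)$, and let $\delta,\rho>0$.

(H1) The functions $f$ and $g$ are of class $C^2$, and for $w,w'$ in $\Omega=\{w:\|w-w^*\|_\infty<3\delta\}$,
$$\begin{aligned}\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm e}&\le L_1\|x-x'\|_1,\\
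\|\nabla_x^2(y^Tg(x))-\nabla_x^2(y'^Tg(x'))\|_{\rm e}&\le L_2(\|x-x'\|_1+\|y-y'\|_1).\end{aligned}$$

(H2) The matrix $J^*$ is nonsingular and $\|(J^*)^{-1}\|_2\le\beta$.

(H3) With $L=L_1+(3m_0+1)L_2+2$, $q=\beta L\delta$ and $\kappa=\beta\|J^*\|_2$, we have
$$q\le\tfrac1{64},\qquad \kappa\rho^2\sqrt l\le\tfrac1{16}.$$

**Remarks.** (i) Condition (H1) is (A1) of [12], taken on $\Omega$. The nonsingularity in (H2) follows from (A1)-(A5) there.

(ii) The norm $\|\cdot\|_{\rm e}$ dominates the sum of the singular values. Condition (A6) of [12] requires the radius of the $\ell_1$-ball to be less than $1/\|(J^*)^{-1}\|_{\rm e}$, and hence less than $\|J^*\|_2/l$.

(iii) Take $\beta=\|(J^*)^{-1}\|_2$. Then $\|J^*\|_{\rm e}\|(J^*)^{-1}\|_{\rm e}\ge\max\{l^2,\kappa\}$, so (A6) forces $\rho\max\{l^2,\kappa\}<\sqrt2-1$. This implies our condition on $\rho$.

The symmetry of third derivatives turns (H1) into the following estimates.

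**Lemma 1** *Under* (H1), *for $w,w'\in\Omega$ we have*
$$\|\nabla r(w)-\nabla r(w')\|_2\le L\|w-w'\|_\infty, \tag{2}$$
$$\|\nabla r(w)(w-w^*)-r(w)\|_2\le \tfrac L2\|w-w^*\|_4^2. \tag{3}$$

**Proof.** Let $h=w-w'$, and let $(a,b)$ be $(\infty,2)$ or $(4,4)$. We show that
$$\|(\nabla r(w)-\nabla r(w'))u\|_2\le L\|h\|_a\|u\|_b\qquad(u\in\mathbf R^l). \tag{4}$$

Fix $y$ and put $\varphi=f+y^Tg$. Suppose first that $\varphi$ is smooth, with third derivatives $t_{ijk}$ at some point. By (H1), $\sum_{i,j}|t_{ijk}|\le L_1+L_2$ for every $k$. By symmetry, the same bound holds when either of the other indices is fixed. Hölder's inequality with the weights $|t_{ijk}|$ gives
$$\sum_{i,j,k}|t_{ijk}||v_i||u_j||h_k|\le(L_1+L_2)\|v\|_2\|u\|_b\|h\|_a.$$
Integrating along the segment from $x'$ to $x$, we find that $\nabla^2\varphi(x)-\nabla^2\varphi(x')$ contributes at most $(L_1+L_2)\|h\|_a\|u\|_b$ to (4). Mollification preserves the Lipschitz bound near the segment, so this also holds when $\varphi$ is only $C^2$.

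Varying $y_i$ alone in (H1) gives $\|\nabla^2g_i\|_{\rm e}\le L_2$. Therefore $\sum_i(y_i-y_i')\nabla^2g_i(x')$, the matrix $\nabla g(x)-\nabla g(x')$ and its transpose each have $\|\cdot\|_{\rm e}$-norm at most $m_0L_2\|h\|_\infty$. Together they contribute at most $3m_0L_2\|h\|_\infty\|u\|_\infty$.

The last block row contributes at most $2\|h\|_a\|u\|_b$ by Hölder's inequality. This proves (4), and (2) is its first case. For (3), put $u=w-w^*$ and apply the second case to
$$\nabla r(w)u-r(w)=\int_0^1(\nabla r(w)-\nabla r(w^*+tu))u\,dt.\qquad\square$$

## 3 Algorithm with a Projection Step

Let $4\le p\le\infty$ and suppose that $\|w^{(1)}-w^*\|_p\le\delta$. Let $\Pi$ be either the identity or the Euclidean projection onto $\{w:\|w-w^{(1)}\|_p\le\delta\}$. In both cases $\Pi$ fixes $w^*$ and does not increase Euclidean distances.

**Algorithm.** Fix an integer $N\ge1$. At iteration $k=1,2,\dots$, evaluate $r(w^{(k)})$ and $J_k=\nabla r(w^{(k)})$, and proceed as follows.

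*Step 1.* If $k\le N$, take any $U$ with $\|I-J_kU\|_2\le\rho$. If $k>N$, take $U=V_{k-1}$.

*Step 2.* Apply the update $U\leftarrow U(2I-J_kU)$ exactly $k$ times, and call the result $V_k$.

*Step 3.* Set $w^{(k+1)}=\Pi\big(w^{(k)}-V_kr(w^{(k)})\big)$.

When $\Pi$ is the identity, this includes the algorithm of [12], whose test $\|I-J_kU\|_{\rm e}\le\rho$ is stronger than ours. Denote
$$u^{(k)}=w^{(k)}-w^*,\qquad s_k=\frac{\|u^{(k)}\|_2}{2\delta},\qquad \eta_k=\|I-V_kJ_k\|_2,\qquad \theta=\frac{p-4}{p-2},$$
with $\theta=1$ for $p=\infty$.

**Lemma 2** *Assume* (H1)-(H3), *and let $\|u^{(i)}\|_p\le2\delta$ for all $i\le k$. Then the following hold.*

(i) *$\eta_k\le2\cdot4^{-2^k}$, and $\eta_ks_k\le1/8$ if $k\le N$.*

(ii) $s_{k+1}\le\eta_ks_k+2q\min\{s_k^\theta,s_k^2\}$.

**Proof.** (i) By (2) we have $\|J_k-J^*\|_2\le1/(32\beta)$. Hence $\|J_k^{-1}\|_2\le\frac{32}{31}\beta$ and $\|J_k\|_2\le\frac{33}{32}\|J^*\|_2$. In particular, $\|V_k\|_2\le2\beta$ whenever $\eta_k\le1/8$. Each update in Step 2 squares both $I-J_kU$ and $I-UJ_k$.

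For $k\le N$, use $I-V_kJ_k=J_k^{-1}(I-J_kV_k)J_k$ and $\rho\le1/4$ to get
$$\eta_k\le2\kappa\rho^{2^k}\le2\cdot4^{-2^k}/\sqrt l.$$
Since $s_k\le\sqrt l$, both assertions follow. For $k>N$, induction and (2) give
$$\|I-V_{k-1}J_k\|_2\le\eta_{k-1}+2\beta L\cdot4\delta\le\tfrac14,$$
so that $\eta_k\le4^{-2^k}$.

(ii) Before the projection, the new error equals
$$(I-V_kJ_k)u^{(k)}+V_k\big(J_ku^{(k)}-r(w^{(k)})\big).$$
By (3), its Euclidean norm is at most $\eta_k\|u^{(k)}\|_2+\beta L\|u^{(k)}\|_4^2$. Now apply $\|u\|_4\le\|u\|_2$ and the interpolation inequality $\|u\|_4^2\le\|u\|_2^\theta\|u\|_p^{2-\theta}$. $\square$

## 4 Convergence from $\ell_p$-Balls

For $p=4$ the algorithm needs no projection.

**Theorem 1** *Assume* (H1)-(H3). *Let $\Pi$ be the identity and $\|w^{(1)}-w^*\|_4\le\delta$. Then for every $N\ge1$,*
$$\|w^{(k+1)}-w^*\|_2\le2\delta\cdot2^{-2^k}\qquad(k\ge1).$$
*The convergence is Q-superlinear unless it is finite.*

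**Proof.** Here $\theta=0$, so Lemma 2 gives $s_2\le\frac18+\frac1{32}\le\frac14$. As long as $s_k\le1/4$, the hypothesis of Lemma 2 persists. If $s_k\le2^{-2^j}$ with $1\le j\le k$, then
$$s_{k+1}\le\tfrac14\cdot2\cdot4^{-2^j}+\tfrac1{32}4^{-2^j}\le2^{-2^{j+1}}. \tag{5}$$
The estimate follows by induction. Moreover, $s_{k+1}\le(\eta_k+s_k/32)s_k$, and the factor tends to zero. $\square$

For $p>4$, put
$$k_0=1+\Big\lceil\frac{\ln\ln l}{\ln(1/\theta)}\Big\rceil\quad(p<\infty),\qquad
k_0=1+\Big\lceil\frac{\ln l}{2\ln(1/(2q))}\Big\rceil\quad(p=\infty).$$

**Theorem 2** *Assume* (H1)-(H3), *$n\ge2$ and $4<p\le\infty$. Let $\Pi$ be the projection, $\|w^{(1)}-w^*\|_p\le\delta$ and $N\ge k_0$. Then*
$$\|w^{(k_0+j)}-w^*\|_2\le2\delta\cdot2^{-2^j}\qquad(j\ge1).$$

**Proof.** The projection ensures $\|u^{(k)}\|_p\le2\delta$ for all $k$. By Lemma 2,
$$s_{k+1}\le\tfrac18+2q\,s_k^\theta\qquad(k\le k_0).$$
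If $p<\infty$, the numbers $t_k=\max\{1,s_k\}$ satisfy $t_{k+1}\le t_k^\theta$. Thus $\ln t_{k_0}\le\frac12\theta^{k_0-1}\ln l\le\frac12$, and $s_{k_0+1}\le1/4$. If $p=\infty$, then $s_{k_0+1}\le\frac4{31}+(2q)^{k_0}\sqrt l\le\frac14$. In both cases (5) gives the rest. $\square$

## 5 Lower Bound for All Methods

Let $0<\delta\le10^{-3}$. Denote by $\mathcal F(n,p,\delta)$ the class of $f\in C^\infty(\mathbf R^n)$ such that, for all $x,x'$,
$$\tfrac12I\preceq\nabla^2f(x)\preceq2I,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm e}\le\|x-x'\|_1,$$
and whose minimizer $x^*$ satisfies $\|x^*-e\|_p\le\delta$.

For such an $f$, problem (1) with $m=0$ has the K-K-T point $w^*=(x^*,0)$ and satisfies (A1)-(A5) of [12]. With $H=\nabla^2f(x^*)$,
$$(J^*)^{-1}=\begin{pmatrix}H^{-1}&H^{-1}(X^*)^{-1}\\O&(X^*)^{-1}\end{pmatrix}.$$
We may therefore take $\beta=4$, $L=3$ and $q=12\delta\le1/64$. Theorems 1 and 2 apply with $w^{(1)}=(e,0)$.

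A *method* works in rounds. In each round it chooses at most $n^{\ln n}$ points of $\mathbf R^n$ and receives the value and all derivatives of $f$ at these points. Its choices and its final output $\hat x$ are arbitrary measurable functions of the earlier answers and a random seed. Let $\mathcal N_p(n,\delta,\varepsilon)$ be the least number of rounds in which some method achieves
$$\|\hat x-x^*\|_p\le\varepsilon\delta$$
with probability at least $1/2$, for every $f\in\mathcal F(n,p,\delta)$.

We first construct the difficult functions. Fix a smooth, compactly supported $\psi$ with $|\psi|\le3$ and $\psi(s)=s$ on $[-2,2]$. Fix a smooth $\chi$ which equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For sign vectors $\sigma,\tau\in\{\pm1\}^d$, put
$$\Phi_{\sigma,\tau}(s)=\chi\Big(\frac1d\sum_{i=1}^d\sigma_i\psi(s_i)\Big)\sum_{i=1}^d\tau_i\psi(s_i)\qquad(s\in\mathbf R^d).$$
The first factor acts as a gate: it conceals $\tau$ unless $s$ is correlated with $\sigma$.

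The function $\Phi=\Phi_{\sigma,\tau}$ is $d$ times a fixed smooth function of two bounded averages. These averages have pure partial derivatives $O(1/d)$, and their mixed partial derivatives vanish. The chain rule gives
$$\partial_i\partial_j\Phi=O\Big(\mathbf 1_{i=j}+\frac1d\Big),\qquad
\partial_i\partial_j\partial_k\Phi=O\Big(\mathbf 1_{i=j=k}+\frac{\mathbf 1_{i=j}+\mathbf 1_{i=k}+\mathbf 1_{j=k}}d+\frac1{d^2}\Big).$$
Hence there is an absolute constant $C_0\ge1$ such that, for every $k$ and at every point,
$$\sum_j|\partial_j\partial_k\Phi|\le C_0,\qquad\sum_{i,j}|\partial_i\partial_j\partial_k\Phi|\le C_0. \tag{6}$$
Put $\lambda=1/(8C_0)$.

A *chain of length $T$* consists of positive integers $n_0,\dots,n_T$ and amplitudes $a_0,\dots,a_T\in(0,\delta]$ such that
$$\sum_{j=0}^Tn_j\le n,\qquad n_{j+1}\text{ divides }n_j,\qquad a_{j+1}\sqrt{n_{j+1}}\le\lambda a_j^2\sqrt{n_j}\quad(j<T). \tag{7}$$

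Given a chain, choose disjoint blocks $P_j\subset\{1,\dots,n\}$ with $|P_j|=n_j$. For $j<T$, divide $P_j$ into groups $Q_t$ of equal size, indexed by $t\in P_{j+1}$. Define an $n\times n$ matrix $A$ by
$$A_{ti}=\sqrt{n_{j+1}/n_j}\qquad(t\in P_{j+1},\ i\in Q_t),$$
with all other entries zero. Its nonzero rows are orthonormal, so $G=I+\frac18(A+A^T)$ has its spectrum in $[\frac34,\frac54]$.

Let $\sigma^0$ be the vector of ones on $P_0$, and choose $\sigma^j\in\{\pm1\}^{P_j}$ for $1\le j\le T$. Define $\tau^j\in\{\pm1\}^{P_j}$ by $\tau^j_i=\sigma^{j+1}_t$ for $i\in Q_t$. Vectors on a block are extended by zero. Writing $\xi=x-e$, set
$$c_j=\frac{8a_{j+1}}{a_j^2}\sqrt{\frac{n_{j+1}}{n_j}}\le\frac1{C_0},\qquad F_j(\xi)=c_ja_j^3\,\Phi_{\sigma^j,\tau^j}(\xi_{P_j}/a_j),$$
$$f_\sigma(x)=\tfrac12(\xi-a_0\sigma^0)^TG^{-1}(\xi-a_0\sigma^0)-\sum_{j=0}^{T-1}F_j(\xi). \tag{8}$$

**Lemma 3** *The function $f_\sigma$ satisfies both Hessian conditions in the definition of $\mathcal F$. Its minimizer $x^*=e+\xi^*$ satisfies*
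$$|\xi_i^*-a_j\sigma_i^j|\le a_j/100\qquad(i\in P_j,\ 0\le j\le T).$$
*Moreover, $\xi^*=a_T\sigma^T$ on $P_T$, and $\xi^*=0$ outside the blocks.*

**Proof.** The $F_j$ depend on disjoint sets of variables. By (6), the Hessian of their sum has spectral norm at most $\max_ja_j\le\delta$, and $\sum_{i,i'}|\partial_i\partial_{i'}\partial_kf_\sigma|\le1$ for every $k$. Since $\frac45I\preceq G^{-1}\preceq\frac43I$, both Hessian conditions follow.

Put $v^j=c_ja_j^2\tau^j$ for $j<T$, and $v^T=v^{T+1}=0$. Define
$$\xi^*=a_0\sigma^0+G\sum_{j<T}v^j.$$
The choice of $c_j$ gives $\frac18Av^j=a_{j+1}\sigma^{j+1}$. Thus on $P_j$ we have
$$\xi^*=a_j\sigma^j+v^j+\tfrac18A^{\top}v^{j+1}.$$
The entries of $v^j$ are at most $a_j^2$ in absolute value. By (7), those of the last term are at most $\sqrt{n_{j+1}/n_j}\,a_{j+1}^2\le a_j^2$. Both terms vanish for $j=T$. As $a_j\le10^{-3}$, the point $\xi^*$ has the stated properties.

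Near $\xi^*$, therefore, every argument of $\psi$ lies in $(-2,2)$ and every argument of $\chi$ exceeds $1/2$. It follows that $\nabla F_j(\xi^*)=v^j$. Hence $\nabla f_\sigma(e+\xi^*)=0$, and strong convexity identifies the minimizer. $\square$

Next we show that a method uncovers only one sign vector per round. We use Hoeffding's inequality [7] in the following form. For independent uniform signs $\sigma_i$ and fixed numbers $|b_i|\le b$,
$$\Pr\Big(\frac1d\sum_{i=1}^d\sigma_ib_i\ge\frac14\Big)\le\exp\Big(-\frac d{32b^2}\Big). \tag{9}$$

**Lemma 4** *Let $T\ge1$ and $n_j\ge\nu$ for all $j$, and let $\sigma^1,\dots,\sigma^T$ be independent and uniformly distributed. After $T-1$ rounds on $f_\sigma$, the output of any method satisfies*
$$\|\hat x-x^*\|_p\ge\tfrac34a_Tn_T^{1/p},$$
*except with probability at most $T^2n^{\ln n}\exp(-\nu/288)+\exp(-\nu/32)$.*

**Proof.** Fix the seed of the method. Let $f_k$ be the function (8) with the sum restricted to $j<k$. It depends only on $\sigma^1,\dots,\sigma^k$. Consider an auxiliary run in which round $k$ is answered with $f_k$. The points chosen in round $k$ of this run depend only on $\sigma^1,\dots,\sigma^{k-1}$.

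For $k\le j\le T-1$, these points are independent of $\sigma^j$. By (9), at any one of them the argument of $\chi$ in $F_j$ is at least $1/4$ with probability at most $\exp(-\nu/288)$. Take the union bound over all rounds, points and indices $j$. Outside an event of probability at most $T^2n^{\ln n}\exp(-\nu/288)$, the functions $f_k$ and $f_\sigma$ agree near every point of round $k$, for every $k\le T-1$. In that case the true run coincides with the auxiliary run, by induction on $k$.

The output $e+\hat\xi$ of the auxiliary run is independent of $\sigma^T$. For $i\in P_T$, let $b_i$ be the point of $[-1,1]$ nearest to $\hat\xi_i/a_T$. By Lemma 3,
$$|\hat\xi_i-\xi_i^*|\ge a_T(1-\sigma_i^Tb_i).$$
By (9), the average of the right side over $P_T$ is at least $\frac34a_T$, except with probability at most $\exp(-\nu/32)$. Hölder's inequality gives the asserted bound. $\square$

We can now compare every method with the algorithm of Section 3.

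**Theorem 3** *Fix $0<\delta\le10^{-3}$ and $p$. The following hold as $n\to\infty$, uniformly for $\exp(-n)\le\varepsilon\le1/2$.*

(i) *If $2\le p\le4$, then $\mathcal N_p(n,\delta,\varepsilon)\le\lceil\log_2\log_2(2/\varepsilon)\rceil$.*

(ii) *If $4<p<\infty$, then*
$$\mathcal N_p(n,\delta,\varepsilon)=\frac{\ln\ln n}{\ln\frac{p-2}{p-4}}+\log_2\log_2\frac1\varepsilon+O(\ln\ln\ln n).$$

(iii) *If $p=\infty$, then, with an absolute constant $C$,*
$$\frac{\ln n}{2\ln(C/\delta)}-O(\ln\ln n)\le\mathcal N_\infty(n,\delta,\varepsilon)-\log_2\log_2\frac1\varepsilon\le\frac{\ln n}{2\ln(1/(24\delta))}+O(1).$$

*The implied constants depend only on $p$ and $\delta$. The upper bounds are achieved by the algorithm of Section 3, which is deterministic and evaluates $\nabla f$ and $\nabla^2f$ at one point per round.*

**Proof.** The upper bounds follow from Theorems 1 and 2, since $\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$, and an $\ell_p$-ball with $p\le4$ lies in the $\ell_4$-ball of the same radius.

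For the lower bounds, let $n$ be large and put
$$h=\lceil9\log_2\ln n\rceil,\qquad\nu=2^h.$$
We build a chain of length $T=T_1+T_2$. In its first part the blocks shrink, ending with
$$n_{T_1}=\nu,\qquad a_{T_1}=\tfrac45\delta\nu^{-1/p}.$$

*The first part for $p<\infty$.* Let $T_1$ be the largest integer with $3h\theta^{-T_1}/(1-\theta)\le\frac12\log_2n$. Then
$$T_1=\frac{\ln\ln n}{\ln(1/\theta)}-O(\ln\ln\ln n).$$
Set $h_{T_1}=h$ and, going downwards, for $j<T_1$ set
$$h_j=\Big\lceil\frac{h_{j+1}+h}\theta\Big\rceil,\qquad n_j=2^{h_j},\qquad a_j=\frac\delta{\ln n}\,n_j^{-1/p}.$$
Since $h_j\le(h_{j+1}+2h)/\theta$, we have
$$h_j+\frac{2h}{1-\theta}\le\frac1\theta\Big(h_{j+1}+\frac{2h}{1-\theta}\Big).$$
Hence $n_j\le\sqrt n$ for all $j\le T_1$, and clearly $n_{j+1}$ divides $n_j$.

Put $\omega=\frac12-\frac1p>\frac14$, and note that $\theta\omega=\frac12-\frac2p$. Using $n_j^\theta\ge\nu n_{j+1}$ and $\nu^\omega\ge(\ln n)^{9/4}$, we obtain for large $n$
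$$\lambda a_j^2\sqrt{n_j}=\frac{\lambda\delta^2}{(\ln n)^2}\,n_j^{\theta\omega}\ge\lambda\delta^2(\ln n)^{1/4}n_{j+1}^\omega\ge\delta n_{j+1}^\omega\ge a_{j+1}\sqrt{n_{j+1}}.$$
This is the last condition in (7).

*The first part for $p=\infty$.* Let $R=\lceil(2/(\lambda\delta))^2\rceil$, and let $T_1$ be the largest integer with $\nu R^{T_1}\le n/4$. For $j\le T_1$, put
$$n_j=\nu R^{T_1-j},\qquad a_j=\tfrac45\delta.$$
The last two conditions in (7) hold, and these blocks have total size at most $n/2$. With $C=3/\lambda$ we have
$$T_1\ge\frac{\ln n}{2\ln(C/\delta)}-O(\ln\ln n).$$

*The second part.* For $j>T_1$, put $n_j=\nu$ and $a_j=\lambda a_{j-1}^2$, so that $\lambda a_{T_1+i}=(\lambda a_{T_1})^{2^i}$. Let $T_2$ be the largest $i\ge0$ with $\lambda a_{T_1+i}\ge\varepsilon$, or $0$ if there is none. Since $1\le\ln(1/(\lambda a_{T_1}))=O(\ln\ln n)$,
$$\log_2\log_2\frac1\varepsilon-O(\ln\ln\ln n)\le T_2\le\log_2n.$$
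In both cases $T=O(\ln n)$ and the blocks fit into $n$ coordinates. Thus we have a chain.

*Conclusion.* For $p<\infty$, Lemma 3 gives
$$\|\xi^*\|_p\le1.01\sum_{j=0}^Ta_jn_j^{1/p}\le1.01\,\delta\Big(\frac{T_1}{\ln n}+\frac45+\frac1{1000}\Big)\le\delta.$$
For $p=\infty$, it gives $\|\xi^*\|_\infty\le1.01\cdot\frac45\delta\le\delta$. Hence every $f_\sigma$ belongs to $\mathcal F(n,p,\delta)$.

The error bound in Lemma 4 equals $\frac35\delta$ if $T_2=0$, and is at least $3\varepsilon/(4\lambda)$ if $T_2\ge1$. In either case it exceeds $\varepsilon\delta$. The exceptional probability tends to zero, because $\nu\ge(\ln n)^9$. Thus every method with at most $T-1$ rounds succeeds with probability less than $1/2$ on some $f_\sigma$. It follows that $\mathcal N_p(n,\delta,\varepsilon)\ge T_1+T_2$. $\square$

**Remarks.** (i) The lower bounds hold already for $\varepsilon=1/2$. Thus $p=4$ is the largest exponent for which a number of evaluations independent of $n$ can even halve the error bound.

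(ii) The constraints $x\ge0$ are inactive at $x^*$, so Theorem 3 also holds for unconstrained minimization. For examples with $m=1$ and one active bound, add $\frac12(x_{n+1}-1)^2+\frac12(x_{n+2}+1)^2$ to the objective and impose $x_{n+1}=1$.

## 6 Convergence to a Non-optimal Point

On the class $\mathcal F$, Theorem 1 and Hölder's inequality give convergence without projection from $\ell_p$-distance $10^{-3}(2n)^{1/p-1/4}$, for $p\ge4$. This radius is optimal up to a constant factor, even for quadratic objectives. We take $N\ge3$, as in [12].

**Theorem 4** *For every sufficiently large $n$, there are a quadratic $f$ with $\frac23I\preceq\nabla^2f\preceq2I$ and minimizer $x^*=e$, a nonempty open set $W\subset\{(x,z):x>0,\ z>0\}$, and $\rho_n>0$ with the following properties, where $m=0$ and $w^*=(e,0)$.*

(i) *$\|w-w^*\|_p\le4n^{1/p-1/4}$ for all $w\in W$ and $4\le p\le\infty$.*

(ii) *If $\Pi$ is the identity, $N\ge3$, $\rho\le\rho_n$ and $w^{(1)}\in W$, then every run of the algorithm converges to a point $(\bar x,\bar z)$ with $\bar x\ge0$ and $f(\bar x)=f(x^*)+\frac12$.*

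**Proof.** Number the coordinates $0,\dots,n-1$ and put $t=(n-1)^{-1/4}$. Let $G$ have unit diagonal, entries $G_{0i}=G_{i0}=t^2/2$ for $i\ge1$, and zeros elsewhere. Its eigenvalues are $\frac12$, $1$ and $\frac32$. Put
$$H=G^{-1},\qquad f(x)=\tfrac12(x-e)^TH(x-e).$$
The exact Newton successor $(x',z')$ of $(x,z)$ is determined by
$$x'=e+Gz',\qquad z_ix_i'+x_iz_i'=x_iz_i\quad\text{for all }i. \tag{10}$$

Write $(x_0,z_0;a,b)$ for the point with $x_i=a$ and $z_i=b$ for all $i\ge1$. For such a point, the equation $x=e+Gz$ reads
$$x_0=1+z_0+\frac b{2t^2},\qquad a=1+b+\frac{t^2z_0}2.$$
Consider the points
$$w_1=(1,t;\,1-t,\,b_1),\qquad b_1=\frac{2t(1-t^2)}{1-2t-\frac32t^2},$$
$$w_2=(0,t;\,a_2,b_2),\qquad a_2=1-2t^2-\tfrac32t^3,\qquad b_2=-2t^2(1+t).$$
For small $t$ we have $0<b_1<3t$. Hence $w_1$ is positive and satisfies the inequalities in (i), with room to spare. The matrix $\nabla r(w_1)$ is nonsingular, because $H+X^{-1}Z$ is positive definite. Substitution in (10) shows that $w_2$ is the Newton successor of $w_1$.

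The matrix $\nabla r(w_2)$ is also nonsingular. Indeed, a null vector $(v,Hv)$ satisfies $v_0=0$ and $v^THv+(b_2/a_2)\|v\|_2^2=0$, which forces $v=0$ for small $t$. By (10), the successor of $w_2$ is
$$w_3=\Big(0,\,-1-\frac{b_3}{2t^2};\ 1-\frac{t^2}2+\frac34b_3,\ b_3\Big),\qquad b_3=\frac{b_2(a_2-1+t^2/2)}{a_2+\frac34b_2}=O(t^4).$$
Therefore $\|w_3-\bar w\|_2=O(t^2)$, where
$$\bar w=(\bar x,\bar z)=(0,-1;\,1-t^2/2,\,0).$$
This point is a zero of $r$, with $\bar x\ge0$ and $f(\bar x)=\frac12\bar z^TG\bar z=\frac12$.

In a linear system with matrix $\nabla r(\bar w)$, the complementarity rows determine the $x_0$-component and the $z_i$-components with $i\ge1$, through coefficients bounded away from zero. A principal submatrix of $H$ then determines the remaining $x$-components, and the first row gives the $z_0$-component. Thus $\|\nabla r(\bar w)^{-1}\|_2$ is bounded by an absolute constant.

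The proofs of Lemma 2 and Theorem 1 use no sign conditions on the zero, and they remain valid when more updates are made in Step 2. Since $N\ge3$, for small $\rho$ they give convergence to $\bar w$ whenever $w^{(3)}$ lies in a ball about $\bar w$ whose radius is independent of $n$. For large $n$, the point $w_3$ is interior to this ball. Finally, for fixed $n$, we have $w^{(3)}\to w_3$ as $w^{(1)}\to w_1$ and $\rho\to0$, uniformly over the choices in Step 1. A small neighborhood $W$ of $w_1$ and a small $\rho_n$ therefore have the required properties. $\square$
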